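# Worst-Case Contraction Rate of Partial Primal-Dual Gradient Dynamics with Nonsmooth Objective Functions of Two or More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the known rate of the partial primal-dual gradient dynamics for $\min f(x)+h(y)$, s.t. $Ax+By=C$, $y\in\Omega\subset\mathbb R^m$, can be improved. Here $x$ is unconstrained, $f$ is smooth and strongly convex, $A$ has full row rank, and $h$ is $\beta$-strongly convex and possibly nonsmooth. The known rate is $\min\{\beta,\mu\}$, where $\mu$ is a lower bound on the dual curvature.

Let $\beta<\mu$ and let $B$ be injective. A strong coupling $B$ then speeds up convergence to the equilibrium, but we prove that it need not improve contraction between trajectories at all. If $m\ge2$, then for a Baire-generic cost among those with a given interior equilibrium, the time-$t$ map has Lipschitz constant exactly $e^{-\beta t}$ on every neighborhood of the equilibrium. If $m\ge3$, the lower bound holds for every Lipschitz multiplier update that is differentiable at the equilibrium and has no direct feedthrough. If $m=1$, the rate can always be improved. Finally, for quadratic $f$, $\nabla^2h=\beta I$, a planar convex body $\Omega$ and unrestricted time-varying $C$, the rate $\beta$ is optimal if and only if $\Omega-\Omega$ has no corner.

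## 1. Introduction

Primal-dual gradient dynamics go back to Kose (1956) and Arrow et al. (1958). The partial primal-dual gradient dynamics (P-PDGD) of Li et al. (2016) minimize the Lagrangian exactly in $x$ and follow its gradient in $y$ and in the multiplier. They serve as feedback laws for frequency and voltage control. Wang et al. (2020) admit a nonsmooth $\beta$-strongly convex cost $h$ and a hard limit $y\in\Omega$. They obtain exponential stability with rate $\min\{\beta,\mu\}$, where $\mu$ is the strong concavity modulus of the dual function of the $x$-block. The matrix $B$ cancels from their Lyapunov calculation, and their simulation is much faster than their bound. One may therefore expect a finer analysis to extract a better rate from $B$.

For convergence to the equilibrium, the literature supports this expectation. A full-rank coupling compensates for missing curvature in gradient iterations (Du and Hu, 2019), in proximal iterations (Wang and Xiao, 2017), and in smooth or augmented flows (Qu and Li, 2019; Ozaslan et al., 2024).

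The calculation of Wang et al. (2020) also gives contraction: any two trajectories approach each other at rate $\min\{\beta,\mu\}$. This stronger property underlies tracking and robustness guarantees. For smooth costs, the coupling yields contraction in weighted norms (Cisneros-Velarde et al., 2022; Davydov et al., 2023). The closest work is Dirren et al. (2025), who prove that proximal discretizations contract when $B$ is injective, even for nonsmooth $h$ with $\beta=0$. However, their guaranteed gain per Chambolle–Pock step is of order $\tau^2$ for stepsize $\tau$, which vanishes in the continuous-time limit. Their result for gradient descent-ascent needs smoothness.

This work shows that the contraction rate of Wang et al. (2020) is optimal in the worst case for every coupling, once $m\ge2$. We assume that $x$ is unconstrained, $f$ is smooth and strongly convex, and $A$ has full row rank. For $\beta<\mu$ and injective $B$, the results are as follows.

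1. The equilibrium attracts with a rate bound that tends to $(\beta+\mu)/2$ as the smallest singular value of $B$ grows (Proposition 3).
2. If $m\ge2$, then for a generic cost with a given interior equilibrium, the Lipschitz constant of the flow equals $e^{-\beta t}$ at every time. No equivalent metric gives a better rate. If $m\ge3$, neither does any Lipschitz multiplier update that is differentiable at the equilibrium and has no direct feedthrough (Theorem 5, the main result).
3. If $m\ge3$, a suitable hard limit produces the same equality with a quadratic cost (Corollary 6).
4. If $m=1$, the contraction rate always exceeds $\beta$. For quadratic $f$, $\nabla^2h=\beta I$ and unrestricted time-varying loads, we determine exactly which products of intervals and planar convex bodies permit an improvement (Theorem 8).

A gap between stability and incremental stability is familiar from multiplier theory (Kulkarni and Safonov, 2002). Several of our tools are also known. Turning a vector by many projections with almost no loss appears in Aharonov and Vardi (1980) and Hundal (2004), and Baillon (1978) uses a related rotation in subgradient flows. Lemma 1 imitates the universal tangent objects of O'Neil (1995), and Proposition 3 uses a mixed potential in the style of Brayton and Moser (1964). The new step is to generate the projections with one time-invariant convex cost inside the feedback loop, already in the plane.

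*Notations*: Norms are Euclidean. For a unit vector $\nu$, put $\Pi_\nu=I-\nu\nu^{\rm T}$. We write $a_+=\max\{a,0\}$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Preliminaries

### 2.1. Convex analysis

For a closed convex set $\Omega$, let $\iota_\Omega$ be its indicator function and $\mathcal N_\Omega=\partial\iota_\Omega$ its normal cone. A convex body is a compact convex set with nonempty interior. A boundary point is *regular* if it has a single outer unit normal, which we call a *regular normal*. In the plane, the other boundary points are *corners*, and there are at most countably many.

Let $\mathcal C^m$ be the set of convex functions $\psi:\mathbb R^m\to[0,\infty)$ with $\psi(0)=0$. Under locally uniform convergence it is separable and completely metrizable. Put $\psi_r(y)=\psi(ry)/r^2$. Call $\psi$ *universal* if every $\chi\in\mathcal C^m$ is the limit of $\psi_{r_j}$ for some sequence $r_j\downarrow0$.

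**Lemma 1.** *The universal functions contain a dense $G_\delta$ subset of $\mathcal C^m$.*

*Proof.* Polyhedral functions are dense in $\mathcal C^m$, so there is a dense sequence $(\chi_i)$ of globally Lipschitz members. Let $O_{i,N}$ consist of those $\psi$ for which $\max_{\|y\|\le N}|\psi_r(y)-\chi_i(y)|<1/N$ for some $r<1/N$. This set is open.

It is also dense. Given $\psi$ and $\epsilon>0$, the function $(\psi-\epsilon)_+$ vanishes near $0$. Hence $(\psi-\epsilon)_++r^2\chi_i(\cdot/r)$ belongs to $O_{i,N}$ for small $r$, and it tends to $(\psi-\epsilon)_+$ as $r\to0$. Every member of $\bigcap_{i,N}O_{i,N}$ is universal, and Baire's theorem applies. ∎

### 2.2. Differential inclusion

Let $\Psi$ be closed, proper and convex, and let $V$ be Lipschitz. Consider
$$\dot z\in-\partial\Psi(z)+V(z).\tag{1}$$
We use the following facts from Brézis (1973, Chapter III).

- Each initial point in $\operatorname{dom}\Psi$ has a unique solution. This remains true with a bounded measurable forcing term, and the solution depends continuously on that term in $L^1$.
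- If $\partial\Psi-V$ is monotone and $z(0)\in\operatorname{dom}\partial\Psi$, the solution of (1) is Lipschitz. Its right derivative exists everywhere and has nonincreasing norm, and the chain rule holds for $\Psi(z(t))$.

**Lemma 2.** *Let closed proper convex functions $\Psi_j$ epi-converge to $\Psi$. Let $V_j\to V$ locally uniformly, with a common Lipschitz constant. If $z_j(0)\in\operatorname{dom}\Psi_j$ tends to $z(0)\in\operatorname{dom}\Psi$, then the corresponding solutions of (1) converge uniformly on bounded intervals.*

*Proof.* Epi-convergence implies pointwise convergence of the resolvents of $\partial\Psi_j$ (Rockafellar and Wets, 1998, Theorems 12.32 and 12.35). For a fixed integrable forcing term, convergence of resolvents and initial points implies uniform convergence of solutions (Brézis, 1973, Theorem 3.16). Thus the solutions of $\dot{\tilde z}_j\in-\partial\Psi_j(\tilde z_j)+V(z(t))$ with $\tilde z_j(0)=z_j(0)$ tend to $z$. Monotonicity gives
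$$\|z_j(t)-\tilde z_j(t)\|\le\int_0^t\|V_j(z_j)-V(z)\|,$$
and Gronwall's inequality finishes the proof. ∎

## 3. Problem Formulation and Rates

### 3.1. Optimization problem

Consider
$$\min_{x\in\mathbb R^n,\ y\in\Omega}\ f(x)+h(y)\qquad\text{s.t.}\quad Ax+By=C,\tag{2}$$
where $\Omega\subset\mathbb R^m$ is closed and convex with nonempty interior. We call $C\in\mathbb R^p$ the load.

**Assumption 1.** The function $f$ is $C^2$ with $0\prec\alpha I\preceq\nabla^2f\preceq\alpha_mI$, and $AA^{\rm T}\succeq\kappa_1I\succ0$.

**Assumption 2.** The function $h-\frac\beta2\|\cdot\|^2$ is finite and convex on $\mathbb R^m$, where $\beta\ge0$.

Let $\varphi(\lambda)=\min_x\{f(x)+\lambda^{\rm T}Ax\}$. Then $-\nabla^2\varphi=A(\nabla^2f)^{-1}A^{\rm T}$ lies between $\mu I$ and $MI$, where $\mu=\kappa_1/\alpha_m$ and $M=\|A\|^2/\alpha$. In normal cone form, the dynamics of Wang et al. (2020) are

**P-PDGD:**
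$$\dot y\in-\partial h(y)-\mathcal N_\Omega(y)-B^{\rm T}\lambda,\qquad\dot\lambda=\nabla\varphi(\lambda)+By-C.\tag{3}$$

We write $z=(y,\lambda)$ and denote the flow by $S_t$. If $\beta>0$ or $B$ is injective, eliminating $x$ from (2) leaves a strongly convex problem, and (3) has a unique equilibrium $z^*$.

**Remark 1.** Wang et al. (2020) also restrict $x$ to a compact set $X$. Then $\nabla\varphi=Ax$ is bounded, so $\varphi$ cannot be globally strongly concave, as their proof requires. We take $X=\mathbb R^n$, as their example does. Our local equalities also hold for compact $X$ when the optimal $x$ is interior.

### 3.2. Decay and contraction

We distinguish three rates. Each is the supremum of the numbers $\rho$ such that, for some $c$,
$$\|z(t)-z'(t)\|\le c\,e^{-\rho t}\|z(0)-z'(0)\|\qquad\text{for all }t\ge0.$$

- The *decay rate* $\rho_d$ requires this for all solutions $z$, with $z'\equiv z^*$.
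- The *contraction rate* $\rho_c$ requires it for all pairs of solutions.
- The *varying-load rate* $\rho_v$ requires it for all pairs under every common bounded measurable load $C(t)$, with $c$ independent of the load.

Put $\Psi=h-\frac\beta2\|\cdot\|^2+\iota_\Omega$. The difference $(v,w)=z-z'$ satisfies
$$\dot v=-\beta v-\xi-B^{\rm T}w,\qquad\dot w=Bv+\nabla\varphi(\lambda)-\nabla\varphi(\lambda'),\tag{4}$$
where $\xi\in\partial\Psi(y)-\partial\Psi(y')$. Hence
$$\tfrac12\tfrac{d}{dt}\|(v,w)\|^2\le-\langle\xi,v\rangle-\beta\|v\|^2-\mu\|w\|^2,\qquad\langle\xi,v\rangle\ge0.\tag{5}$$
This is the estimate of Wang et al. (2020). It shows that $S_t$ has Lipschitz constant at most $e^{-\min\{\beta,\mu\}t}$, and that
$$\min\{\beta,\mu\}\le\rho_v\le\rho_c\le\rho_d.$$
The decay rate benefits from the coupling, whatever $h$ and $\Omega$ are.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold, $\beta\le\mu$, and $B^{\rm T}B\succeq\sigma^2I$ with $\sigma>0$. Then*
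$$\rho_d\ge\rho_0:=\frac{(\beta+\mu)\sigma^2}{2\sigma^2+(\mu-\beta)(M+\sigma)}.$$

*Proof.* After translating and subtracting affine terms, we may assume that $z^*=0$, $C=0$, $h\ge h(0)=0$ on $\Omega$, and $\varphi\le\varphi(0)=0$. Let $L=h(y)+\varphi(\lambda)+\lambda^{\rm T}By$, and let $s$ be the norm of the right derivative of $z$. Both $s$ and $\|z\|$ are nonincreasing, and $\dot L=\|\dot\lambda\|^2-\|\dot y\|^2$.

Apply (5) to $z(\cdot+\epsilon)$ and $z$, integrate, divide by $\epsilon^2$ and let $\epsilon\downarrow0$. It follows that $E=s^2+(\mu-\beta)L$ satisfies, in the sense of measures,
$$dE\le-(\beta+\mu)s^2\,dt.\tag{6}$$
Convexity in $y$ and concavity in $\lambda$ give
$$-\|\dot\lambda\|\|\lambda\|\le L\le-\langle\dot y,y\rangle+\varphi(\lambda).\tag{7}$$
Moreover, $\varphi\le-\|\nabla\varphi\|^2/(2M)$ and $\sigma\|y\|\le\|\nabla\varphi\|+\|\dot\lambda\|$. Therefore $L\le(M+\sigma)s^2/(2\sigma^2)$, and (6) yields $dE\le-2\rho_0E\,dt$.

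By (7), $E$ is bounded below, so $s\to0$ by (6). Then (7) gives $\lim E\ge0$. Consequently, for $t\ge1$,
$$(\beta+\mu)s(t+1)^2\le E(t)\le c\,s(1)^2e^{-2\rho_0t}.$$
Finally, $\|\dot\lambda\|\le c\|z(0)\|$, so (7) implies
$$\tfrac12s(1)^2\le\int_0^1ts^2\,dt=2\int_0^1t\|\dot\lambda\|^2dt+\int_0^1L\,dt-L|_{t=1}\le c\|z(0)\|^2.$$
Thus $z$ converges to an equilibrium, which must be $0$, and $\|z(t)\|\le\int_t^\infty s$ gives the claim. ∎

## 4. Optimality of the Contraction Rate

We first construct a worst-case cost for a finite horizon. We then transfer the bound to generic costs, and finally treat set constraints under varying loads.

### 4.1. A worst-case polyhedral cost

The coupling helps because a primal difference $v$ builds up a dual difference $w$, which is damped at rate $\mu$. If $v$ changes sign rapidly without losing length, then $w$ never builds up. We produce these sign changes with kinks of the cost. To do so in the plane, we repeatedly bring the trajectory almost to rest and let it cross many weak kinks as it accelerates again.

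For arbitrary real matrices $D,K,F,G$ of compatible sizes, consider
$$\dot y\in-Dy-K\lambda-\partial\chi(y),\qquad\dot\lambda=Fy+G\lambda.\tag{8}$$

**Lemma 4.** *Let $m\ge2$. Suppose $G\ell=a\ell$, where $a\ne0$ and $\ell$ are real and $K\ell\ne0$. Let $\bar v$ be a unit vector orthogonal to $K\ell$, and put $b=\bar v^{\rm T}D\bar v$. For every $T>0$, the supremum over polyhedral $\chi\in\mathcal C^m$ of the Lipschitz constant of the time-$T$ map of (8) is at least $e^{-bT}$.*

*Proof.* Scale $\ell$ so that $d=-K\ell$ is a unit vector. For a large integer $N$, put
$$\mathcal A=\begin{pmatrix}-D&-K\\F&G\end{pmatrix},\qquad\Delta=T/N,\qquad\eta=\Delta^{3/4},\qquad\varepsilon=\Delta^{2/3}.$$
Thus $\Delta\ll\eta\ll\varepsilon$ and $N\varepsilon^2\to0$. All implied constants depend only on $\mathcal A$, $\ell$ and $T$.

Define the open convex cones
$$\Gamma_\varepsilon=\{u:\|u-(d^{\rm T}u)d\|<\varepsilon\,d^{\rm T}u\}.$$
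Call a unit vector $\nu$ *admissible* if $\nu^{\rm T}d\ge\varepsilon$. In that case $\nu^{\rm T}u>0$ for every $u\in\Gamma_\varepsilon$.

*Step 1: a half turn.* We claim that there are admissible $\nu_1,\dots,\nu_J$ such that
$$R=(I-\tfrac\varepsilon8\nu_J\nu_J^{\rm T})\cdots(I-\tfrac\varepsilon8\nu_1\nu_1^{\rm T})\quad\text{satisfies}\quad\|R+\bar v\bar v^{\rm T}\|\le3\varepsilon^2.\tag{9}$$
Choose a basis of $\bar v^\perp$ consisting of admissible vectors. The product of the corresponding projections $\Pi_\nu$ fixes $\bar v$, preserves $\bar v^\perp$, and has norm less than one there. Its powers therefore tend to $\bar v\bar v^{\rm T}$.

Next put $v_\phi=\cos\phi\,\bar v+\sin\phi\,d$ and $\nu_\phi=\pm(-\sin\phi\,\bar v+\cos\phi\,d)$. Then $\Pi_{\nu_\phi}v_{\phi'}=\cos(\phi-\phi')v_\phi$, and one sign makes $\nu_\phi$ admissible whenever $|\cos\phi|\ge\varepsilon$. Let $\phi$ run from $0$ to $\pi$ through finer and finer partitions of this set. The single gap contributes the factor $\cos(2\arcsin\varepsilon)=1-2\varepsilon^2$, and the product of the other cosines tends to one.

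Hence $-(1-2\varepsilon^2)\bar v\bar v^{\rm T}$ is a limit of products of admissible projections. Replacing each $\Pi_\nu$ by a high power of $I-\frac\varepsilon8\nu\nu^{\rm T}$ proves (9).

*Step 2: the velocity.* A *kick* $(\nu,\theta)$, with $\|\nu\|=1$ and $0<\theta<1$, is multiplication by $\operatorname{diag}(I-\theta\nu\nu^{\rm T},I)$. Given finitely many kicks at distinct times, let $\Phi(t)$ be the transition matrix of the linear system that evolves by $\mathcal A$ between kicks. Its transition matrix over any subinterval of $[0,T]$ has norm at most $e^{\|\mathcal A\|T}$. Put
$$y_0=\eta d/a,\qquad\lambda_0=\ell/a,\qquad(u(t),q(t))=\Phi(t)(0,\ \ell+Fy_0).$$
Let $\Lambda\ge2$ be a constant fixed below, and let $\tau=\Delta^2\Lambda^{-J}$. In cycle $j=0,\dots,N-1$, use the following kicks.

- At time $j\Delta$, if $u\ne0$, apply a *brake* $(u/\|u\|,\theta)$, with $\theta$ so close to one that $\|u\|\le\tau$ afterwards.
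- At time $j\Delta+\Lambda^i\tau$, for $i=1,\dots,J$, apply the *weak kick* $(\nu_i,\varepsilon/8)$.

Between kicks $\|\dot u\|\le c_1$, and kicks do not increase $\|u\|$. Thus $\|u(j\Delta+t)\|\le\tau+c_1t$ for $0<t<\Delta$. Since $q$ is continuous and $\dot q=Fu+Gq$, we obtain
$$u=O(\Delta),\qquad q=e^{at}\ell+O(\eta),\qquad\dot u=e^{at}d+O(\eta)\ \text{ between kicks}.\tag{10}$$
For large $N$, therefore, $\dot u\in\Gamma_{\varepsilon/4}$ and $d^{\rm T}\dot u\ge c_2>0$. These constants do not depend on $\Lambda$ or $J$. Fix $\Lambda\ge4(1+c_1)/c_2$.

We claim that $u(t)$, including its one-sided limits, lies in $\Gamma_\varepsilon$ for all $t\in(0,T]$. Motion between kicks takes $\Gamma_\varepsilon\cup\{0\}$ into $\Gamma_\varepsilon$, and brakes preserve direction. It remains to check the weak kicks.

The interval ending at the $i$th weak kick starts with $\|u\|\le(1+c_1)\Lambda^{i-1}\tau$ and lasts at least $\Lambda^i\tau/2$. It adds to $u$ a vector of $\Gamma_{\varepsilon/4}$ whose $d$-component is at least twice the initial one. So $u\in\Gamma_{\varepsilon/2}$ just before the kick. The kick moves $u$ by at most $\frac\varepsilon8\|u\|\le\frac\varepsilon4d^{\rm T}u$, which leaves it in $\Gamma_\varepsilon$. This proves the claim.

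In particular, every brake normal $\nu$ is admissible and satisfies $|\nu^{\rm T}\bar v|<\varepsilon$.

*Step 3: an alternating solution.* The kicks of one cycle have norm at most one and occur within time $\Delta^2$. Whatever $J$ is, the transition matrix of cycle $j$ is therefore
$$\Phi_j=(I+\Delta\mathcal A)\operatorname{diag}(RP_j,I)+O(\Delta^2),$$
where $P_j=I-\theta\nu\nu^{\rm T}$ is the brake and $P_0=I$. Put
$$v_1=b\bar v-D\bar v,\qquad\delta=\big(\bar v+\Delta v_1,\ \tfrac\Delta2F\bar v\big).$$
Since $v_1\perp\bar v$ and $|\nu^{\rm T}\bar v|<\varepsilon$, we have $\bar v^{\rm T}P_j(\bar v+\Delta v_1)=1+O(\varepsilon^2)$. By (9), $RP_j(\bar v+\Delta v_1)=-\bar v+O(\varepsilon^2)$. Hence
$$\Phi_j\delta=\big(-\bar v+\Delta D\bar v,\ -\tfrac\Delta2F\bar v\big)+O(\varepsilon^2)=-(1-b\Delta)\delta+O(\varepsilon^2).\tag{11}$$
The errors are propagated by uniformly bounded matrices, so
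$$\Phi(T)\delta=(-1)^N(1-b\Delta)^N\delta+O(N\varepsilon^2).$$
Thus $\liminf_{N\to\infty}\|\Phi(T)\|\ge e^{-bT}$.

*Step 4: the cost.* Define $z(t)=(y(t),\lambda(t))=(y_0,\lambda_0)+\int_0^t(u,q)$. Relabel all kicks as $(\nu_k,\theta_k)$, at times $0<t_1<t_2<\dots<T$. Put $\omega_k=\theta_k\nu_k^{\rm T}u(t_k^-)>0$, and define
$$l_0(y)=-(Dy_0+K\lambda_0)^{\rm T}y,\qquad l_k(y)=l_{k-1}(y)+\omega_k\nu_k^{\rm T}(y-y(t_k)),\qquad\tilde\chi=\max_kl_k.$$
By Step 2, each $\nu_k^{\rm T}y(t)$ is strictly increasing on $[0,T]$. So $l_k-l_{k-1}$ is negative along the curve before $t_k$ and positive afterwards. Thus $l_k$ is the only active piece between the $k$th kick and the next, and exactly $l_{k-1}$ and $l_k$ are active at $t_k$.

Let $\xi(t)=\nabla\tilde\chi(y(t))$ between kicks. The function $\dot z-\mathcal Az+(\xi,0)$ vanishes at $t=0$ and is constant between kicks. It has no jumps, because $u$ jumps by $-\omega_k\nu_k$ and $\xi$ by $\omega_k\nu_k$. Therefore $z$ solves (8) with cost $\tilde\chi$.

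Every kink is crossed with positive normal velocity on both sides. By the implicit function theorem, nearby solutions cross the same kinks at smoothly varying times. To first order, a solution displaced by $(v,w)$ crosses the $k$th kink earlier by $\nu_k^{\rm T}v/\nu_k^{\rm T}u(t_k^-)$. Its displacement $v$ therefore changes by $-\theta_k\nu_k\nu_k^{\rm T}v$. This is the saltation formula of Aizerman and Gantmakher (1958), and here it is exactly the $k$th kick. So the time-$T$ map is differentiable at $z(0)$ with derivative $\Phi(T)$.

*Step 5: normalization.* By (10),
$$y(t)=\eta d/a+O(\Delta),\qquad\xi(t)=-u-Dy-K\lambda=e^{at}d/a+O(\eta).$$
Hence $\xi(t)^{\rm T}y(t)\ge c\eta$, while $\tilde\chi(y(t))$ varies by only $O(\Delta)$ over $[0,T]$. Each $l_k(0)$ equals $\tilde\chi(y(t))-\xi(t)^{\rm T}y(t)$ for some $t$. For large $N$ it follows that $\tilde\chi(0)<\min_t\tilde\chi(y(t))$.

Thus $\chi=(\tilde\chi-\tilde\chi(0))_+$ is a polyhedral member of $\mathcal C^m$ that differs from $\tilde\chi$ by a constant near the curve. Its time-$T$ map has Lipschitz constant at least $\|\Phi(T)\|$. Let $N\to\infty$. ∎

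### 4.2. Generic costs and arbitrary multiplier updates

Fix $y^*\in\operatorname{int}\Omega$ and $\xi^*\in\mathbb R^m$. Up to a constant, the costs that satisfy Assumption 2 and $\xi^*\in\partial h(y^*)$ are exactly
$$h(y^*+y)=\langle\xi^*,y\rangle+\tfrac\beta2\|y\|^2+\psi(y),\qquad\psi\in\mathcal C^m.\tag{12}$$
With $\xi^*=-B^{\rm T}\lambda^*$, these are the costs that share the equilibrium $(y^*,\lambda^*)$. By Lemma 1, a generic one has a universal $\psi$.

We also allow the multiplier update to be redesigned:
$$\dot y\in-\partial h(y)-\mathcal N_\Omega(y)-k(\lambda),\qquad\dot\lambda=g(y,\lambda).\tag{13}$$
Here $\lambda$ has any finite dimension. The maps $k$ and $g$ are Lipschitz, are differentiable at the equilibrium $z^*=(y^*,\lambda^*)$, and satisfy $k(\lambda^*)=-\xi^*$ and $g(z^*)=0$. There is no direct feedthrough, meaning that $k$ does not depend on $y$. The class includes dual gains, preconditioners, dual momentum, and the full primal-dual dynamics with $x$ placed in the state $\lambda$.

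Define
$$\operatorname{lip}(t)=\limsup_{z,z'\to z^*,\ z\ne z'}\frac{\|S_tz-S_tz'\|}{\|z-z'\|}.$$
For (3), let $\mu_*\ge\mu$ be the smallest eigenvalue of $Q=-\nabla^2\varphi(\lambda^*)$. It equals $\mu$ if $\nabla^2f=\alpha_mI$ and $\kappa_1$ is the smallest eigenvalue of $AA^{\rm T}$.

**Theorem 5.** *Let $m\ge2$, $\beta\ge0$ and $y^*\in\operatorname{int}\Omega$. Let $h$ be given by (12) with a universal $\psi$.*

1. *For all $f,A,B,C$ such that Assumption 1 holds and (3) has an equilibrium $(y^*,\lambda^*)$ with $B^{\rm T}\lambda^*=-\xi^*$,*
$$\operatorname{lip}(t)=e^{-\min\{\beta,\mu_*\}t}\qquad\text{for all }t\ge0.\tag{14}$$
*In particular, $\rho_c=\min\{\beta,\mu\}$ if $\beta\le\mu$ or $\mu_*=\mu$.*
2. *If $m\ge3$, every system (13) satisfies $\operatorname{lip}(t)\ge e^{-\beta t}$ for all $t\ge0$.*

*Proof.* System (3) is a case of (13). Let $K$ and $(F,G)$ be the Jacobians of $k$ and $g$ at the equilibrium. Given $\chi\in\mathcal C^m$, choose $r_j\downarrow0$ with $\psi_{r_j}\to\chi$, and substitute $z=z^*+r_j\tilde z$.

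The rescaled system has the form (1). Its convex function $\psi_{r_j}+\iota_{(\Omega-y^*)/r_j}$ epi-converges to $\chi$. Its Lipschitz parts converge locally uniformly to their linearization, with a common Lipschitz constant. By Lemma 2, its solutions tend to those of (8) with $D=\beta I$.

Rescaling preserves ratios of distances. Therefore $\operatorname{lip}(t)$ is at least the Lipschitz constant of the time-$t$ map of (8), for every $\chi\in\mathcal C^m$.

For 1), we have $K=B^{\rm T}$ and $G=-Q$. If $B\ne0$, some eigenvector $\ell$ of $Q$ has $B^{\rm T}\ell\ne0$, and Lemma 4 gives $\operatorname{lip}(t)\ge e^{-\beta t}$. If $B=0$, take $\chi=0$ instead. Next take $\chi=\|\cdot\|$. For small $\lambda_0$, the curve $(0,e^{-Qt}\lambda_0)$ solves (8), so $\operatorname{lip}(t)\ge e^{-\mu_*t}$.

Conversely, balls around $z^*$ are invariant. In small balls, (5) holds with $\mu$ replaced by any number below $\mu_*$. This proves (14).

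For 2), we turn one primal coordinate into an extra multiplier that supplies a real eigenvalue. Write $y=(\hat y,\zeta)\in\mathbb R^{m-1}\times\mathbb R$. Split off the last row $K_m$ of $K$ and the last column $F_m$ of $F$, leaving $\hat K$ and $\hat F$. Choose $a<-\|G\|$ so negative that
$$\gamma=-a-\beta-K_m(aI-G)^{-1}F_m>0.$$
For a small vector $\pi\in\mathbb R^{m-1}$ and $\hat\chi\in\mathcal C^{m-1}$, take $\chi(y)=\hat\chi(\hat y)+\frac\gamma2(\zeta-\pi^{\rm T}\hat y)^2$. Then (8) is a system of the same form, with primal variable $\hat y$, multiplier $(\zeta,\lambda)$, cost $\hat\chi$ and matrices
$$\tilde D=\beta I+\gamma\pi\pi^{\rm T},\quad\tilde K=(-\gamma\pi,\ \hat K),\quad\tilde F=\begin{pmatrix}\gamma\pi^{\rm T}\\\hat F\end{pmatrix},\quad\tilde G=\begin{pmatrix}-\beta-\gamma&-K_m\\F_m&G\end{pmatrix}.$$
The vector $\ell=(1,(aI-G)^{-1}F_m)$ satisfies $\tilde G\ell=a\ell$, and $\tilde K\ell\ne0$ for all but one $\pi$. Since $m-1\ge2$, Lemma 4 gives $\operatorname{lip}(t)\ge e^{-(\beta+\gamma\|\pi\|^2)t}$. Let $\pi\to0$. ∎

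The nonsmoothness can be moved entirely into the hard limit.

**Corollary 6.** *Let $m\ge3$, let $\psi\in\mathcal C^{m-1}$ be universal, and put*
$$\Omega=\{y=(\hat y,\zeta):\psi(\hat y)\le\zeta,\ \|y\|\le1\}.$$
*Suppose Assumption 1 holds and $\nabla^2h=\beta I$. If (3) has an equilibrium $(0,\lambda^*)$ with $\nabla h(0)+B^{\rm T}\lambda^*=(0,\gamma)$ and $\gamma>0$, then (14) holds.*

*Proof.* After rescaling by $r$, the convex function in (1) equals $\gamma\zeta/r$ on $\{\zeta\ge r\psi_r(\hat y),\ \|y\|\le1/r\}$ and $+\infty$ elsewhere. It is at least $\gamma\psi_r(\hat y)$, with equality at $\zeta=r\psi_r(\hat y)$. It tends to infinity near every point with $\zeta\ne0$.

If $\psi_{r_j}\to\chi/\gamma$, these functions therefore epi-converge to $\chi(\hat y)+\iota_{\{0\}}(\zeta)$. The limit system is (8) in dimension $m-1\ge2$, with the last column of $B$ deleted. The proof of Theorem 5, part 1, now applies. ∎

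**Remark 2 (Other metrics).** Contraction at rate $\rho$ in a metric that is bi-Lipschitz equivalent to the Euclidean one near $z^*$ implies $\operatorname{lip}(t)\le ce^{-\rho t}$. So no norm and no continuous Riemannian metric improves the rates in Theorem 5. For $\beta=0$ and injective $B$, the flow in part 1 is globally exponentially stable by Proposition 3, yet it has no positive contraction rate in any such metric.

**Remark 3 (Feedthrough).** The restriction on $k$ cannot be dropped. Suppose $\beta<\mu$ and $B^{\rm T}B\succeq\sigma^2I\succ0$, and add the augmentation term $-\gamma B^{\rm T}\dot\lambda$ to the $y$-equation of (3). For small $\gamma>0$, Young's inequality and cocoercivity of $-\nabla\varphi$ improve (5) to the rate $\min\{\beta+\gamma\sigma^2/2,\ \mu(1-\gamma M/2)\}>\beta$.

### 4.3. Set constraints under time-varying loads

The next lemma gives an improvement when reversing $v$ necessarily costs dissipation.

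**Lemma 7.** *Suppose Assumptions 1 and 2 hold, $\beta<\mu$, and $B$ is injective. Suppose there is a $C^1$ map $\Theta:\mathbb R^m\to\mathbb R^m$, positively homogeneous of degree two, such that $\langle\Theta(v),v\rangle>0$ for $v\ne0$ and*
$$\|\Theta'(v)\xi\|\le c\langle\xi,v\rangle\quad\text{whenever }v=y-y',\ \xi\in\partial\Psi(y)-\partial\Psi(y').\tag{15}$$
*Then $\rho_v>\beta$.*

*Proof.* Let $B^+$ be a left inverse of $B$. Put $s=\|(v,w)\|$ and $Z=\langle\Theta(v),B^+w\rangle$, so that $|Z|\le cs^2\|w\|$. By homogeneity, for some $c_0>0$,
$$\langle\Theta(v),v\rangle\ge c_0\|v\|^3\ge c_0(s^3-3s^2\|w\|).$$
Then (4), (5) and (15) give
$$\dot Z+3\beta Z\ge c_0s^3-cs\langle\xi,v\rangle-cs^2\|w\|,$$
$$\tfrac d{dt}s^3+3\beta s^3\le-3s\langle\xi,v\rangle-3(\mu-\beta)s\|w\|^2.$$
For small $\epsilon>0$, the function $W=s^3-\epsilon Z$ is comparable to $s^3$, and
$$\dot W+3\beta W\le-\epsilon c_0s^3+\epsilon cs^2\|w\|-3(\mu-\beta)s\|w\|^2\le-\tfrac12\epsilon c_0s^3.$$
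None of the constants depends on the load. ∎

A planar convex body $\Omega$ has *opposite corners* if $\mathcal N_\Omega(y_1)\cap-\mathcal N_\Omega(y_2)$ has nonempty interior for some $y_1,y_2\in\Omega$. This intersection is the normal cone of $\Omega-\Omega$ at $y_1-y_2$. So the condition says exactly that $\Omega-\Omega$ has a corner.

**Theorem 8.** *Suppose Assumptions 1 and 2 hold, $\beta<\mu$, and $B$ is injective.*

1. *Let $h=\sum_jh_j(y_j)$ and $\Omega=\prod_j\Omega_j$. Suppose each block is either scalar, or planar with $\nabla^2h_j=\beta I$ and $\Omega_j$ a convex body with opposite corners. Then $\rho_v>\beta$. In particular, $\rho_c>\beta$ whenever $m=1$.*
2. *Let $f$ be quadratic, $\nabla^2h=\beta I$, and $\Omega$ a convex body. Then $\rho_v=\beta$ in each of the following cases:*
   - *(a) $\Omega$ is, or has as a Cartesian factor, a planar body without opposite corners;*
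   - *(b) $m\ge3$ and the regular normals of $\Omega$ are dense in a nonempty open subset of the unit sphere.*

*Proof.* For 1), it suffices to construct $\Theta$ block by block. On a scalar block take $\Theta(v)=v|v|$, for which $|\Theta'(v)\xi|=2\xi v$.

On a planar block, choose an open arc $\mathcal I$, with center $\nu_0$ and small half-width $2\epsilon$, in the interior of $\mathcal N_\Omega(y_1)\cap-\mathcal N_\Omega(y_2)$. A vector interior to one normal cone is normal at no other point. Hence the extreme rays of all normal cones avoid $\pm\mathcal I$. Every $\xi$ in (15) is thus a nonnegative combination of unit vectors $\nu\notin\pm\mathcal I$ with $\nu^{\rm T}v\ge0$.

If $v$ is within angle $\epsilon$ of the line $\nu_0^\perp$, each such $\nu$ has $\nu^{\rm T}v\ge\|v\|\sin\epsilon$. In these two sectors, therefore,
$$\|\xi\|\|v\|\sin\epsilon\le\langle\xi,v\rangle.\tag{16}$$
Take a smooth function $\vartheta\in[0,1]$ of the direction of $v$, supported in these sectors and equal to one near $\nu_0^\perp$. Put
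$$\Theta(v)=\vartheta\|v\|v+(1-\vartheta)\operatorname{sign}(\nu_0^{\rm T}v)\|v\|^2\nu_0.$$
This map is $C^1$, and $\langle\Theta(v),v\rangle>0$ for $v\ne0$. Inside the sectors, (15) follows from (16). Outside them, $\|\Theta'(v)\xi\|=2\langle\xi,v\rangle$. Lemma 7 applies.

For 2), we first find a unit vector $\bar v$ and products $R$ of projections $\Pi_\nu$ along regular normals such that $R\bar v$ is arbitrarily close to $-\bar v$. Let $\mathcal R$ be the closure of the set of regular normals and their negatives. It suffices to join $\bar v$ to $-\bar v$ by a piecewise smooth curve $v(s)$ on the unit sphere with unit tangent $v'(s)\in\mathcal R$. Indeed, on each smooth piece,
$$\Pi_{v'(s+\epsilon)}v(s)=v(s+\epsilon)+O(\epsilon^2),$$
and projections do not amplify errors.

In case (a), suppose a short open arc $\mathcal I$ of the factor's unit circle misses $\mathcal R$. If two distinct boundary points of the factor had normals in $\mathcal I$, the boundary arc between them would contain a regular point with normal in $\mathcal I$. So $\mathcal I$ lies in a single normal cone, and so does $-\mathcal I$. This gives opposite corners, a contradiction. Hence $\mathcal R$ contains the whole circle, and a semicircle is the required curve.

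In case (b), let $\nu_0$ be interior to $\mathcal R$, and take orthonormal $\bar v,\tilde v\perp\nu_0$. Normalize $\cos\phi\,\bar v+\sin\phi\,\tilde v+\varsigma(\phi)\nu_0$ for $0\le\phi\le\pi$, where $\varsigma$ is a sawtooth vanishing at both ends. If its amplitude is small and its slopes are steep, all unit tangents are close to $\pm\nu_0$.

We now realize the projections by loads. Since $B^{\rm T}$ is onto, any Lipschitz function $U(t)$ equals $-\nabla h(0)-B^{\rm T}\lambda'(t)$ for a Lipschitz $\lambda'$. Let $y'$ solve the primal equation driven by $\lambda'$, and take $C=\nabla\varphi(\lambda')+By'-\dot\lambda'$. Then $z'$ solves (3), and together with a second solution it obeys
$$\dot y'\in U-\beta y'-\mathcal N_\Omega(y'),\quad\dot y\in U-\beta y-B^{\rm T}w-\mathcal N_\Omega(y),\quad\dot w=B(y-y')-Qw.$$
Let $\Sigma(T)$ be the supremum of $\|z(T)-z'(T)\|/\|z(0)-z'(0)\|$ over all loads and pairs. By $L^1$ continuity, we may use piecewise constant $U$ to bound it from below.

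Taking $U=U_0/\epsilon$ for time $\epsilon\to0$, we may also use instantaneous *pushes*. By Lemma 2 in rescaled time, a push freezes $w$ and moves both $y$ and $y'$ along $\dot y\in U_0-\mathcal N_\Omega(y)$ for unit time.

Fix $y_c\in\operatorname{int}\Omega$, and suppose $y-y'=rv$ with $\|v\|\le1$ and $r$ small. By convexity, one push translates the pair rigidly to any other position of the pair in $\Omega$. Let $y_b$ be a regular point with normal $\nu$. The sets $(\Omega-y_b)/r$ converge to the half-space $\{\nu^{\rm T}y\le0\}$. So for small $r$ we can translate the pair to $y'=y_b-2r\nu$, push with $U_0=4r\nu$, and translate to $y'=y_c$. By Lemma 2, the difference becomes $r\Pi_\nu v+o(r)$.

Between pushes, hold $y'=y_c$ by taking $U=\beta y_c$. For small $r$, the difference then evolves by the matrix $\mathcal A$ of Lemma 4, with $D=\beta I$, $K=B^{\rm T}$, $F=B$ and $G=-Q$. Letting $r\to0$ gives
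$$\Sigma(T)\ge\big\|\big(e^{\Delta\mathcal A}\operatorname{diag}(R,I)\big)^N\big\|,\qquad\Delta=T/N.$$
Choose $R$ with $\|R\bar v+\bar v\|\le\Delta^2$. As in (11), each factor maps $\delta=(\bar v,\frac\Delta2B\bar v)$ to $-(1-\beta\Delta)\delta+O(\Delta^2)$. Letting $N\to\infty$ gives $\Sigma(T)\ge e^{-\beta T}$ for every $T$. Together with (5), this proves $\rho_v=\beta$. ∎

## 5. Illustrative Examples

Take the voltage control model of Wang et al. (2020) with $m\ge2$ buses, each tied to the substation by an identical line. Choose the voltage weight so that $\mu=M=\sigma=1$, and let $\beta=0.01$. After changing the sign of $\lambda$ and redefining $C$, the dynamics are
$$\dot y\in-\partial h(y)-\mathcal N_\Omega(y)-\lambda,\qquad\dot\lambda=y-\lambda-C.$$

**Costs.** Estimate (5) gives the rate $0.01$. Proposition 3 gives $\rho_d\ge1.01/3.98>0.25$ for every cost and every hard limit. For an unconstrained quadratic cost, the eigenvalues solve $(s+k)(s+1)+1=0$ with $k\ge\beta$, so $\rho_c\ge0.505$. For a generic cost with a given interior equilibrium, however, Theorem 5 gives $\rho_c=0.01$ exactly. Testing quadratic costs alone would overstate the worst-case contraction rate by a factor of about fifty.

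**Capability sets.** Now let $y\in\mathbb R^2$ and $h=\frac\beta2\|y\|^2$, and regard $\Omega$ as the capability set of an inverter. Polygons have opposite corners. So do circular sectors of angle less than $\pi$, which model a power-factor limit. For these sets $\rho_v>0.01$. The disc, the half-disc and the Reuleaux triangle have no opposite corners, so for them $\rho_v=0.01$.

For the unit disc, the slowdown can be checked directly. Identify $\mathbb R^2$ with $\mathbb C$. For $\gamma>0$,
$$y=e^{i\omega t},\qquad\lambda=-(\beta+\gamma+i\omega)y,\qquad C=y-(1+i\omega)\lambda$$
is a periodic solution with normal force $\gamma y$. Linearizing along the boundary in the rotating frame gives the characteristic equation
$$(s+\beta+\gamma)\big((s+1)^2+\omega^2\big)+s+1=0.$$
One root is $-\beta-\gamma+O(\omega^{-2})$. For $\gamma=0.001$ and $\omega=30$ it is about $-0.012$, although every constant load gives a decay rate above $0.25$. The load here is large and fast, which the definition of $\rho_v$ permits.

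## 6. Conclusion

Under Assumptions 1 and 2 with $\beta\le\mu$ and $m\ge2$, the contraction estimate behind the theorem of Wang et al. (2020) is attained at every time by generic costs with a given interior equilibrium. This holds even when a strong coupling makes the equilibrium attract much faster. For $\beta<\mu$ and injective $B$, a better contraction rate can be recovered through additional structure, such as separability or direct feedthrough.

The worst-case costs are nonseparable, and the bound may be approached only by very close pairs of trajectories. Two questions remain open here. One is whether part 2 of Theorem 5 holds for $m=2$. The other is to extend the planar criterion of Theorem 8 to all convex bodies in higher dimensions.
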